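# Order-Optimal Recovery of Nonnegative Compressible State-Space Models with Application to Compressive Calcium Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $p$-dimensional state that decays by a known factor $\theta\in(0,1]$ and receives at most $s$ nonnegative spikes in each of $T$ frames. Existing stability guarantees use order $s\log(p/s)$ measurements per frame. We show that the optimal average number of nonadaptive measurements per frame has order
$$s\big[1+\log\big(1+(1-\theta)p/s\big)+\log\log(ep/s)\big],$$
provided that $\log T\le s\le p/2$ and $T\ge\max\{2p/s,20\}$. For slow decay, $1-\theta\le s/p$, this grows only like $s\log\log(p/s)$. The rate is attained in polynomial time with independent Gaussian matrices, and the noise amplification is an absolute constant. The guarantee holds with high probability for each fixed spike pattern, simultaneously for all amplitudes and all noise. The matching lower bound covers every linear measurement scheme and every decoder that tolerates model error up to a constant factor. For signed spikes, no such saving is possible.

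## I. Introduction

In calcium imaging, each action potential raises the fluorescence of a neuron, which then decays over many frames [1]. Only a few neurons fire in any one frame. This suggests recording a few random projections of the population in each frame, in order to image more neurons at a higher speed [2], [3]. The basic design question is how many projections are needed.

Dynamic compressed sensing (CS) addresses this question through the sparsity of the changes between frames; see [4] for a review. Ba et al. [5] studied $\ell_1$-minimization of successive differences. Kazemipour et al. [3], [6] introduced compressible state-space models and bounded the time-averaged error under the restricted isometry property. Their bound needs order $s\log(p/s)$ measurements per frame and amplifies noise by a factor of order $(1-\theta^T)/(1-\theta)$. This measurement rate may appear final, since stable recovery of one sparse innovation from one frame already requires it [7].

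Nonnegativity has been studied separately. Pnevmatikakis and Paninski [2] used nonnegative deconvolution with time-varying matrices and approximated its phase transition by conic geometry. For a single monotone signal under a dense Gaussian matrix, the thresholds in [8], [9] still cost a logarithmic number of measurements per jump. The closest statistical result is due to Gao, Han and Zhang [10]. They showed that the minimax risk for *denoising* a fully observed monotone step function involves an iterated logarithm. Their result does not address undersampling.

In this paper, we determine the optimal measurement rate of the nonnegative model up to constants. Slow decay turns out to lower it, because a positive spike cannot be cancelled by later spikes and is therefore measured again by many fresh matrices. Unlike model-based CS [11], we place no structure on the spike locations beyond their number per frame. Our estimator alternates between a weighted version of the dynamic $\ell_1$ program and a linear program that proposes spike times. The weight of a spike grows with its distance from the proposed times, so an approximately timed proposal is already useful. Each round halves the part of the error bound that is not due to noise.

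Section II gives the model. Section III presents the guarantees and the algorithm, Section IV applies them to calcium imaging, and Section V concludes. Full proofs are in the Appendix.

## II. Notation and Problem Formulation

We write $[T]=\{1,\dots,T\}$. Intervals consist of integers, logarithms are natural, and $C,c$ denote positive absolute constants that may change between lines. Consider the model
$$x_t=\theta x_{t-1}+w_t,\qquad y_t=A_tx_t+v_t,\qquad t\in[T],\tag{1}$$
where $x_t\in\mathbb R^p$, $A_t\in\mathbb R^{n_t\times p}$, and $x_t=0$ for $t\le0$. The parameter $\theta\in(0,1]$ and the sparsity level $s\in[p]$ are known.

We call the coordinates *neurons* and write $x_{tj}$ for the entries of a trajectory $x$. For an array $w$ and a set $I$ of frames, let $w_j(I)=\sum_{t\in I}w_{tj}$. As in [3], errors are measured in the norm
$$\|x\|=\sum_{t=1}^T\|x_t\|_2 .$$
The same notation applies to $v$ and to $Ax=(A_tx_t)_t$.

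Let $\mathcal C$ be the cone of trajectories with nonnegative innovations $w$. Let $\mathcal K_s\subset\mathcal C$ consist of those for which every $w_t$ is $s$-sparse. The model error of an arbitrary trajectory is $\sigma_s(x)=\min_{x'\in\mathcal K_s}\|x-x'\|$.

The useful memory of the system is the shorter of the decay time and $p/s$:
$$m=\Big\lfloor\min\Big\{\frac ps,\frac1{1-\theta}\Big\}\Big\rfloor,\qquad m_t=\min\{m,T+1-t\},$$
with $1/0=\infty$. Define
$$\Phi=1+\log\frac{p}{sm}+\log\log(em),\qquad \Phi_t=\Phi+\log\frac m{m_t}.\tag{2}$$
Up to absolute constants, $\Phi$ equals the bracket in the abstract. Also, $\sum_t\Phi_t\le T\Phi+m$, because $m^m/m!\le e^m$.

Given nonnegative radii $r=(r_j(t))$ and a trajectory $x$ with innovations $w$, put
$$\Lambda_r(x)=\sum_{t,j}w_{tj}\sqrt{r_j(t)} .$$
We consider the weighted dynamic CS problem
$$\underset{x'\in\mathcal C}{\text{minimize}}\quad \|y-Ax'\|+\frac{\kappa}{\sqrt s}\,\Lambda_r(x').\tag{3}$$
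A minimizer exists, since the objective is coercive on the closed polyhedral cone $\{(Ax',\Lambda_r(x')):x'\in\mathcal C\}$. Section III-C specifies the radii and the resulting iterates $\widehat x^{(k)}$.

## III. Theoretical Results and Algorithm Development

### A. Stability Guarantees

**Theorem 1 (Stable Recovery).** *There is an absolute constant $C_0$ with the following property. Let the $A_t$ be independent, with i.i.d. $\mathcal N(0,1/n_t)$ entries, where*
$$n_t\ge C_0(s\Phi_t+\log T),\tag{4}$$
*and let $n=\min_tn_t$.*

*(a) Fix $\Omega\subset[T]\times[p]$ with at most $s$ points in each frame. With probability at least $1-e^{-n/250}$, for every $x\in\mathcal C$ with innovations supported in $\Omega$, every $v$ and every $k\ge0$,*
$$\|\widehat x^{(k)}-x\|\le16\|v\|+2^{-k}\sqrt m\,\|x\| .$$

*(b) Fix any trajectory $x$. With probability at least $1-2e^{-n/250}$, for every $v$ and every $k\ge0$,*
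$$\|\widehat x^{(k)}-x\|\le16\|v\|+33\,\sigma_s(x)+2^{1-k}\sqrt m\,\|x\| .$$

**Remarks:** If $T\ge m$ and $\log T\le s$, condition (4) uses $O(s\Phi)$ measurements per frame on average. Only the last $m$ frames receive extra rows.

If $\|v_t\|_2\le\epsilon$ for all $t$, the limiting time-averaged error in (a) is at most $16\epsilon$, even for $\theta=1$. The error in the spikes is at most twice the error in the states.

Compared with [3], the theorem lowers the measurement rate and removes the dependence of the noise amplification on $\theta$. In exchange, it requires nonnegative spikes and a pattern chosen independently of the matrices.

***Proof Sketch.*** Between two true spikes, the error of any candidate in $\mathcal C$ is monotone after division by $\theta^t$. As in [10], only partial sums anchored at true spikes then matter, and these have about $\log m$ distinct scales. This gives a restricted lower bound for the block-diagonal operator (Lemma 5). Two deterministic inequalities (Lemma 3) turn that bound into a contraction. The full proof is in Appendices A–D.

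### B. Lower Bounds

**Theorem 2 (Optimality).** *Let $2\le s\le p/2$ and $T\ge\max\{2m,20\}$.*

*(a) Let $\mathcal A$ be a random linear map from trajectories to $\mathbb R^N$, drawn independently of the signal. It may mix different frames. Let $\Gamma\ge1$, and suppose that a decoder using $(\mathcal A,\mathcal Ax)$ achieves $\|\widehat x-x\|\le\Gamma\sigma_s(x)$ with probability at least $3/4$ for each fixed trajectory $x$. Then*
$$N\ge\frac{c\,sT\,\Phi}{\log(2\Gamma)} .$$

*(b) In (1), let $v$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries. Let the $A_t$ have any number of rows, be independent of the signal and the noise, and have columns of expected squared norm at most $1$. For every estimator there is an $x\in\mathcal K_s$ such that, with probability greater than $1/2$,*
$$\tfrac1T\|\widehat x-x\|\ge c\,\sigma\sqrt{s\Phi}.$$

*(c) If $\mathcal K_s$ is enlarged to allow signed $s$-sparse innovations, then (a) and (b) hold with $\log(ep/s)$ in place of $\Phi$, for every $\theta$.*

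**Remarks:** Assume also that $\log T\le s$, and take the smallest $n_t$ allowed by (4). By Theorem 1(b), a limit point of the iterates meets the hypothesis of (a) with $\Gamma=33$. The optimal total number of measurements is therefore $\Theta(sT\Phi)$.

Under Gaussian noise, the same scheme has time-averaged error $O(\sigma\sqrt{s\Phi})$ on $\mathcal K_s$ with high probability. By (b), even full observation, $A_t=I$, cannot improve this worst-case order. Part (c) shows that nonnegativity is essential. The proof is in Appendix E.

### C. Iterative Solution via Alternating Convex Programs

The algorithm uses two absolute constants $\alpha,\kappa\in(0,1)$, fixed in Appendix D. It maintains a fractional set of proposed spikes in
$$\mathcal M=\Big\{\mu\in\mathbb R_{\ge0}^{T\times p}:\ \sum_j\mu_{tj}\le s/\alpha\ \text{ for all }t\Big\}.$$
We set $\mu_{tj}=0$ for $t\notin[T]$. The radii of $\mu$ are
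$$r^\mu_j(t)=\min\Big(\{m_t\}\cup\big\{i\in\mathbb Z_{\ge0}:\ \mu_j([t-i,t+i])\ge\tfrac12\big\}\Big).$$
Starting from $\mu^{(0)}=0$, repeat the following steps for $k=0,1,\dots$

**State Step:** Solve (3) with the radii of $\mu^{(k)}$. Call the solution $\widehat x^{(k)}$ and its innovations $\widehat w$.

**Timing Step:** Let $\mu^{(k+1)}$ minimize over $\mathcal M$ the function
$$G(\mu)=\sum_{t,j}\widehat w_{tj}\sum_{i=0}^{m_t-1}\big(\sqrt{i+1}-\sqrt i\big)\big(1-\mu_j([t-i,t+i])\big)_+ .\tag{5}$$

The first step is a second-order cone program and the second is a linear program. Both have polynomial size, and neither needs the noise level. After $O(\log(m/\delta))$ rounds, the last term in Theorem 1 is at most $\delta\|x\|$.

Reweighting an $\ell_1$ penalty is a standard idea [12]. Problem (5) is a fractional $k$-median problem with square-root distances and one budget per frame. The half-mass radii resemble the filtering of Lin and Vitter [13]. A different connection between $k$-median clustering and CS appears in [14].

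## IV. Application to Compressive Calcium Imaging

Let the frame duration be $\Delta$ and the decay time of the indicator be $\tau$, so that $\theta=e^{-\Delta/\tau}$. Suppose that the neurons fire independently of each other and of the matrices, each with probability at most $f\Delta\le1/2$ per frame. The amplitudes are arbitrary nonnegative numbers.

Assume $T\ge1/(f\Delta)$ and $pf\Delta\ge6\log T$. By the Chernoff bound, with probability at least $1-1/T$ no frame has more than $s=\lceil2pf\Delta\rceil$ spikes. Moreover, $p/(sm)\le2+1/(f\tau)$ and $m\le1/(f\Delta)$. Theorem 1 thus gives stable recovery from an average of
$$O\Big(pf\Big[\log\Big(2+\frac1{f\tau}\Big)+\log\log\frac e{f\Delta}\Big]\Big)$$
measurements per second.

The corresponding rate from [3] has order $pf\log(1/(f\Delta))$. Within the range above, the cost of a finer frame duration therefore drops from logarithmic to doubly logarithmic. These are scaling laws. Our constants are large, and we make no numerical claim for recordings of a particular size.

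## V. Conclusions

We determined the order of the measurement rate for stable recovery of state-space models with nonnegative sparse innovations and known decay, under the size conditions of Section III. A polynomial-time algorithm attains it for each fixed spike pattern. As the decay slows, the rate falls from $s\log(p/s)$ to $s\log\log(p/s)$ per frame, while signed innovations allow no such gain. Unknown $\theta$, higher-order kernels and sharp constants remain open.

## Appendix

Since $\theta\ge1-1/m$, we have
$$\theta^i\ge1/3\qquad(0\le i\le m-1).\tag{6}$$

### A. Intervals and Blocks

The first lemma is a discrete form of the classical duality between square functions and Carleson measures [15]. We include a proof.

**Lemma 1.** *Consider a finite family of pairs $(j,I)$, where $j$ is a neuron and $I\subset(-\infty,T]$ is a finite interval. Suppose that the intervals of each neuron cover each frame at most $K_0$ times. Suppose also that, for every interval $W$, at most $K_1|W|$ pairs have $I\subset W$. Then every trajectory $h$ satisfies*
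$$\sum_{(j,I)}\sqrt{|I|}\,\min_{t\in I}|h_{tj}|\le\sqrt{8K_0K_1}\,\|h\| .$$

*Proof.* Discard the pairs whose minimum is zero. Let $f_t=\|h_t\|_2$, and let $q_I>0$ be a median of $f$ on $I$. Since $f_t\le q_I$ on at least half of $I$,
$$\sum_{(j,I)}\frac{|I|\min_I h_{tj}^2}{q_I}\le2\sum_{(j,I)}\sum_{t\in I}\frac{h_{tj}^2}{f_t}\le2K_0\|h\| .$$

For $z>0$, each interval with $q_I>z$ has $f>z$ on at least half of its points. A minimal subcover of the union of these intervals has overlap at most two. Hence the union has at most $4|\{f>z\}|$ points. Applying the counting hypothesis to the maximal intervals of the union shows that at most $4K_1|\{f>z\}|$ pairs have $q_I>z$.

Integrating over $z$ gives $\sum q_I\le4K_1\|h\|$. The Cauchy–Schwarz inequality finishes the proof. ∎

A *profile* is a 1-Lipschitz, integer-valued function $d$ on $(-\infty,T]$ with $0\le d(t)\le m_t$. The radii $r_j^\mu$ are profiles. So is $\min\{\operatorname{dist}(t,E),m_t\}$ for any set $E$ of frames.

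A profile partitions $[T]$ into *blocks*, from left to right. The block starting at $a$ is $Q=[a,b]$, of length $\ell=\max\{1,\lfloor d(a)/8\rfloor\}$. Define
$$Q^-=[a-\ell,a-1],\quad Q^+=[b,b+\ell-1],\quad \widetilde Q=[a-\ell+1,b+\ell-1],\quad Q^*=Q^-\cup\widetilde Q .$$
These intervals lie in $(-\infty,T]$, because $d(a)\le T+1-a$. We always have $2\ell-2\le m-1$. If $\ell=1$, then $\widetilde Q=Q^+=Q$. The Lipschitz property gives
$$d\le16\ell\ \text{ on }Q^*,\qquad\text{and}\qquad d\ge6\ell\ \text{ on }Q^*\text{ if }\ell\ge2.\tag{7}$$

Each frame $t$ lies in at most 18 of the sets $Q^*$. Indeed, at most two such blocks have $\ell=1$. The others are disjoint, have length at least $d(t)/16$, and lie within distance $d(t)/3$ of $t$.

For a block $Q$ of neuron $j$, put
$$\varepsilon_Q(h)=\min_{t\in Q^-}|h_{tj}|+\min_{t\in Q^+}|h_{tj}| .$$
In sums over blocks, $\ell$ denotes the length of the block being summed.

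**Lemma 2.** *Fix a profile for each neuron.*

*(a) If $x,x'\in\mathcal C$ have innovations $w,w'$, then every block $Q$ of neuron $j$ satisfies*
$$w_j(Q)\le3w'_j(\widetilde Q)+3\varepsilon_Q(x-x').$$

*(b) Let $\pi$ be a nonnegative array with $\sum_j\pi_{tj}\le S$ for all $t$. Then*
$$\sum_{(j,Q):\ \pi_j(\widetilde Q)\ge1/2}\sqrt\ell\,\varepsilon_Q(h)\le C\sqrt S\,\|h\| .$$

*Proof.* (a) Let $h=x-x'$, and let $u\in Q^-$ and $u'\in Q^+$ attain the two minima. Then $Q\subset(u,u']\subset\widetilde Q$, and
$$\sum_{u<t\le u'}\theta^{u'-t}(w_{tj}-w'_{tj})=h_{u'j}-\theta^{u'-u}h_{uj}\le\varepsilon_Q(h).$$
By (6), $\theta^{u'-t}\ge1/3$ for $t\in Q$. The claim follows since $w,w'\ge0$.

(b) If $Q^-$ or $Q^+$ lies in $W$, then $\widetilde Q$ lies in the concentric interval of length $5|W|$. By the overlap bound, at most $2\cdot18\cdot5S|W|$ blocks in the sum have this property. Apply Lemma 1 to the intervals $Q^\pm$. ∎

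### B. The Two Steps of the Algorithm

Fix $\Omega$ as in Theorem 1(a). Write
$$\Omega_j=\{t:(t,j)\in\Omega\},\qquad d_j^\star(t)=\min\{\operatorname{dist}(t,\Omega_j),m_t\},\qquad\Lambda_\star=\Lambda_{d^\star}.$$

**Lemma 3.** *There is an absolute constant $C_1\ge1$ with the following property. Let $x\in\mathcal C$ have innovations $w$ supported in $\Omega$. Let $\widehat x\in\mathcal C$ have innovations $\widehat w$, and put $h=\widehat x-x$.*

*(a) If $r$ denotes the radii of any $\mu\in\mathcal M$, then*
$$\Lambda_\star(\widehat x)\le C_1\Lambda_r(\widehat x)+C_1\sqrt{s/\alpha}\,\|h\| .$$

*(b) If $r$ denotes the radii of a minimizer $\mu$ of (5), then*
$$\Lambda_r(x)\le C_1\alpha\,\Lambda_\star(\widehat x)+C_1\sqrt s\,\|h\| .$$

*Proof.* (a) Use the blocks of $d^\star_j$. Singleton blocks at points of $\Omega_j$ contribute nothing to $\Lambda_\star(\widehat x)$. By (7), every other block has $w_j(\widetilde Q)=0$ and contributes at most $4\sqrt\ell\,\widehat w_j(Q)$.

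Suppose $\mu_j(\widetilde Q)<1/2$. For $t\in Q$ we have $[t-\ell+1,t+\ell-1]\subset\widetilde Q$ and $\ell\le m_t$, so $r_j(t)\ge\ell$. These blocks contribute at most $4\Lambda_r(\widehat x)$ in total.

For the remaining blocks, Lemma 2(a) gives $\widehat w_j(Q)\le3\varepsilon_Q(h)$. Apply Lemma 2(b) with $\pi=\mu$.

(b) Split $G=G_1+G_0$. Here $G_1$ collects the terms of (5) for which $[t-i,t+i]$ meets $\Omega_j$, and $G_0$ collects the rest. The array $\mu'=(1-\alpha)\mu+\mathbf 1_\Omega$ lies in $\mathcal M$, and $G_1(\mu')=0$.

The terms of $G_0$ are exactly those with $i<d^\star_j(t)$. Since $(1-(1-\alpha)z)_+\le(1-z)_++\alpha$, we get $G_0(\mu')\le G_0(\mu)+\alpha\Lambda_\star(\widehat x)$. Optimality of $\mu$ therefore gives
$$G_1(\mu)\le\alpha\Lambda_\star(\widehat x).\tag{8}$$

Write $G_1(\mu)=\sum_{t,j}\gamma_{tj}\widehat w_{tj}$, where $\gamma_{tj}$ is the corresponding inner sum in (5). Now use the blocks of $r_j$. A block contributes to $\Lambda_r(x)$ only if it contains a point of $\Omega_j$ at which $r_j\ge1$. For such a block, $\gamma_{tj}\ge\sqrt\ell/2$ for all $t\in\widetilde Q\cap[T]$:

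- If $\ell=1$, the term $i=0$ gives this.
- If $\ell\ge2$, take $2\ell\le i<6\ell$. Then $[t-i,t+i]$ meets $\Omega_j$. By (7), $i<r_j(t)\le m_t$, so this interval has $\mu_j$-mass below $1/2$. Hence $\gamma_{tj}\ge(\sqrt{6\ell}-\sqrt{2\ell})/2\ge\sqrt\ell/2$.

Summing over these blocks and using (7) and Lemma 2(a),
$$\Lambda_r(x)\le12\sum\sqrt\ell\,\widehat w_j(\widetilde Q)+12\sum\sqrt\ell\,\varepsilon_Q(h).$$
By the overlap bound, the first sum is at most $36G_1(\mu)$. Lemma 2(b) with $\pi=\mathbf 1_\Omega$ bounds the second by $C\sqrt s\|h\|$. Now use (8). ∎

### C. A Restricted Lower Bound for the Measurements

Let $\mathcal T$ be the cone of trajectories whose innovations are nonnegative outside $\Omega$. The functional $\Lambda_\star$ is linear, and it is nonnegative on $\mathcal T$.

To limit the gaps between spikes, add a staggered grid:
$$E_j=\Omega_j\cup\{t\le T:\ t\equiv j\ \ (\mathrm{mod}\ \lceil p/s\rceil)\}.$$
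Each frame belongs to at most $2s$ of the sets $E_j$. Put
$$d_j(t)=\min\{\operatorname{dist}(t,E_j),m_t\}\le d_j^\star(t),\qquad\rho_j(t)=\max\{d_j(t),1\}^{-1/2}.$$

**Lemma 4.** *Every $h\in\mathcal T$ satisfies*
$$\sum_{t,j}\rho_j(t)|h_{tj}|\le C\big(\Lambda_\star(h)+\sqrt s\|h\|\big).$$

*Proof.* Fix a neuron, omit its index, and let $\omega$ denote the innovations of $h$. Let $J=[a,b]$, where $a$ and $b+1$ are consecutive points of $E\cup\{T+1\}$. Then $|J|\le\lceil p/s\rceil$ and $\omega\ge0$ on $(a,b]$. On $J$ we have $d(t)=\min\{t-a,\,b+1-t,\,m\}$.

The function $d$ takes each value below $m$ at most twice on $J$. Thus any $i\le m$ frames of $J$ have total $\rho$-weight at most $C\sqrt i$. It follows that
$$\sum_{t=u}^b\theta^{t-u}\rho(t)\le C\sqrt{\min\{b+1-u,m\}}\qquad(u\in J).\tag{9}$$
To see this, split $[u,b]$ into runs of $m$ frames. If $m=\lfloor p/s\rfloor$, there are at most two runs. Otherwise $m=\lfloor1/(1-\theta)\rfloor$, so $\theta^m\le e^{-1/2}$ and the bounds for successive runs decay geometrically.

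Let $q=\min\{\lceil|J|/2\rceil,m\}$ and $I=[a+\lfloor q/2\rfloor,\,a+q-1]$. Let $t_0$ minimize $|h_t|$ on $I$. The state equation and (6) give
$$|h_t|\le3|h_{t_0}|+3\sum_{t<u\le t_0}\omega_u\qquad(a\le t<t_0),$$
$$|h_t|\le\theta^{t-t_0}|h_{t_0}|+\sum_{t_0<u\le t}\theta^{t-u}\omega_u\qquad(t_0\le t\le b).$$
Multiply by $\rho(t)$ and sum over $J$. Since $\min\{|J|,m\}\le2q\le4|I|$, the resulting coefficients are bounded as follows.

- The coefficient of $|h_{t_0}|$ is at most $C\sqrt{|I|}$.
- For $a<u\le t_0$ we have $d(u)=u-a$, so the coefficient of $\omega_u$ is at most $C\sqrt{d(u)}$.
- For $u>t_0$ we have $u-a\ge q/2$, so $\min\{b+1-u,m\}\le4d(u)$. By (9), the coefficient of $\omega_u$ is again at most $C\sqrt{d(u)}$.

Sum over all neurons and all $J$ that meet $[T]$. The innovation terms total at most $C\Lambda_\star(h)$.

The intervals $I$ of each neuron are disjoint. If $I\subset W$, then $a$ lies in $W$ or in the preceding $|W|$ frames. Hence at most $4s|W|$ pairs have $I\subset W$. Lemma 1 bounds the remaining terms by $C\sqrt s\|h\|$. ∎

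**Lemma 5.** *Let $0<\eta\le1$, and let the matrices be as in Theorem 1 with $C_0\ge C/\eta^2$. With probability at least $1-e^{-n/250}$,*
$$\|h\|\le2\|Ah\|+\frac\eta{\sqrt s}\Lambda_\star(h)\qquad\text{for all }h\in\mathcal T.\tag{10}$$

*Proof.* By homogeneity, it suffices to prove $\|Ah\|\ge1/2$ on
$$U=\{h\in\mathcal T:\ \|h\|=1,\ \Lambda_\star(h)\le\sqrt s/\eta\}.$$

*Step 1: Reduction to a Gaussian width.* Write the rows of $A_t$ as $a_{ti}/\sqrt{n_t}$, with standard Gaussian vectors $a_{ti}$. Then
$$\inf_U\|Ah\|\ge F:=\inf_{h\in U}\sum_t\frac1{n_t}\sum_i|\langle a_{ti},h_t\rangle| .$$
For fixed $h\in U$, the sum has mean $\sqrt{2/\pi}$. Symmetrization and the contraction principle [16] give
$$\mathbb EF\ge\sqrt{2/\pi}-2\mathcal W,\qquad\mathcal W=\mathbb E\sup_{h\in U}\sum_{t,j}\frac{g_{tj}h_{tj}}{\sqrt{n_t}},$$
where the $g_{tj}$ are independent standard Gaussians.

The function $F$ is $n^{-1/2}$-Lipschitz in the $a_{ti}$. Gaussian concentration gives $\mathbb P(F<\mathbb EF-z)\le e^{-nz^2/2}$. Taking $z=0.09$, it remains to prove $\mathcal W\le1/10$.

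*Step 2: One random variable per block.* Use the blocks of $d_j$. If $\ell\ge2$, then $Q^*$ avoids $E_j$, so $\theta^{-t}h_{tj}$ is nondecreasing on $Q^*$. With (6), this gives $\max_Q|h_{tj}|\le3\varepsilon_Q(h)$. The same bound is immediate for $\ell=1$.

For $Q=[a,b]$, define
$$Z_Q=\frac1{\sqrt\ell}\max_{u\in Q}\Big|\sum_{t=a}^u\frac{\theta^{t-a}g_{tj}}{\sqrt{n_t}}\Big| .$$
These variables are independent over all pairs $(j,Q)$. The sequence $\theta^{a-t}h_{tj}$ is monotone on $Q$ and bounded in modulus by $9\varepsilon_Q(h)$. Summation by parts yields
$$\sum_{t\in Q}\frac{g_{tj}h_{tj}}{\sqrt{n_t}}\le27Z_Q\sqrt\ell\,\varepsilon_Q(h)\le\frac{27Z_Q}{\sqrt\ell}\sum_{t\in Q^*}|h_{tj}| .$$

Put
$$\zeta=\sqrt{\frac8{C_0s}},\qquad\beta_Q=(Z_Q-\zeta)_+,\qquad Y_t=\sum_{(j,Q):\,t\in Q^*}\frac{\beta_Q^2}\ell ,$$
and use $Z_Q\le\zeta+\beta_Q$. By (7), $\ell^{-1/2}\le4\rho_j(t)$ on $Q^*$. For $h\in U$, Lemma 4 therefore bounds the total contribution of $\zeta$ by $C\zeta\sqrt s/\eta$. By Cauchy–Schwarz and the overlap bound, the contribution of the $\beta_Q$ is at most $C\sum_t\|h_t\|_2\sqrt{Y_t}$. Hence
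$$\mathcal W\le\frac C{\eta\sqrt{C_0}}+C\Big(\mathbb E\max_{t\in[T]}Y_t\Big)^{1/2}.\tag{11}$$

*Step 3: The excess terms.* Fix $t\in[T]$ and let $\nu_t=C_0(s\Phi_t+\log T)$. If $t\in Q^*$ and $u\in Q$, then $m_u\le2m_t$. This follows from (7) when $\ell\ge2$, and from $u\ge t$ when $\ell=1$. Consequently $\Phi_u\ge\Phi_t-\log2\ge\Phi_t/4$, and $n_u\ge\nu_t/4$.

Lévy's maximal inequality now gives $\mathbb P(Z_Q>z)\le2e^{-\nu_tz^2/8}$. Since $\nu_t\zeta^2/8\ge\Phi_t$,
$$\mathbb P(\beta_Q^2>z)\le2e^{-\Phi_t}e^{-\nu_tz/8}.$$
Integrating this tail gives
$$\mathbb E\exp\Big(\frac{\nu_t\beta_Q^2}{16\ell}\Big)\le1+\frac{2e^{-\Phi_t}}\ell .$$

Each frame lies in at most $2s$ of the sets $E_j$, so
$$\sum_{(j,Q):\,t\in Q^*}\frac1\ell\le C\sum_j\rho_j(t)^2\le C\Big(\frac p{m_t}+\sum_{|i|<m}\frac{2s}{\max\{|i|,1\}}\Big)\le Cse^{\Phi_t}.$$
The last step uses $se^{\Phi_t}=e(p/m_t)\log(em)$. This harmonic sum is the source of the iterated logarithm in (2).

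By independence, $\mathbb Ee^{\nu_tY_t/16}\le e^{Cs}$. Since $\nu_t\ge C_0(s+\log T)$, Jensen's inequality gives
$$\mathbb E\max_tY_t\le\frac{16(Cs+\log T)}{C_0(s+\log T)}\le\frac C{C_0}.$$
By (11), $\mathcal W\le1/10$ once $C_0\ge C/\eta^2$. ∎

### D. Proof of Theorem 1

Set $\alpha=1/(8C_1^2)$, $\kappa=\sqrt\alpha/6$ and $\eta=\kappa/C_1$. Choose $C_0$ by Lemma 5.

(a) Work on the event (10), which depends only on $\Omega$ and the matrices. Let $r^{(k)}$ be the radii of $\mu^{(k)}$, and put
$$\lambda=\kappa/\sqrt s,\qquad h=\widehat x^{(k)}-x\in\mathcal T,\qquad R_k=2\|v\|+\lambda\Lambda_{r^{(k)}}(x).$$
Comparing $\widehat x^{(k)}$ with $x$ in (3) gives
$$\|Ah\|+\lambda\Lambda_{r^{(k)}}(\widehat x^{(k)})\le R_k .$$
Since $\Lambda_\star(x)=0$, Lemma 3(a) gives
$$\lambda\Lambda_\star(h)=\lambda\Lambda_\star(\widehat x^{(k)})\le C_1\big(R_k+\|h\|/6\big).$$
Substituting in (10) yields $\|h\|\le3R_k+\|h\|/6$. Therefore
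$$\|h\|\le4R_k,\qquad\lambda\Lambda_\star(\widehat x^{(k)})\le2C_1R_k .$$

By Lemma 3(b),
$$\lambda\Lambda_{r^{(k+1)}}(x)\le(2C_1^2\alpha+4C_1\kappa)R_k\le R_k/2 .$$
Thus $R_{k+1}\le2\|v\|+R_k/2$, and so $R_k\le4\|v\|+2^{-k}\lambda\Lambda_{r^{(0)}}(x)$. Finally,
$$\lambda\Lambda_{r^{(0)}}(x)\le\lambda\sqrt m\sum_t\|w_t\|_1\le2\kappa\sqrt m\,\|x\| .$$
As $8\kappa\le1$, this proves (a).

If both programs return feasible points within $\delta$ of their optimal values, the same recursion holds with $\|v\|$ replaced by $\|v\|+C\delta$. Exact optimization is therefore unnecessary.

(b) Let $x'\in\mathcal K_s$ attain $\sigma_s(x)$. Since $0\in\mathcal K_s$, we have $\|x'\|\le2\|x\|$. The variable $\|A(x-x')\|$ has mean at most $\sigma_s(x)$ and is $\sigma_s(x)/\sqrt n$-Lipschitz in the $a_{ti}$. It is thus at most $2\sigma_s(x)$ with probability at least $1-e^{-n/2}$. Apply (a) to $x'$ with noise $v+A(x-x')$, and use the triangle inequality. ∎

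### E. Proof of Theorem 2

We adapt the geometric family of test signals in [10] and the Gaussian-channel argument of [7].

*Step 1: A family of trajectories.* Put
$$q=\lfloor s/2\rfloor,\qquad M_1=\lfloor p/(sm)\rfloor,\qquad M_2=\lfloor\log_2m\rfloor,\qquad M=\max\{M_1,M_2\}.$$
Then $\log(M+1)\ge c\Phi$. Call each $(t,g)\in[T-m]\times[q]$ a *slot*. The number of slots is $K\ge\max\{sT/6,10\}$.

Each slot selects either nothing or one of $M$ pulses starting at frame $t$. For a selection $\xi\in\{0,\dots,M\}^K$, let $x^\xi$ be a fixed baseline plus the selected pulses.

*Case $M_2\ge M_1$.* Label $qm$ neurons by $(g,z)\in[q]\times\mathbb Z_m$. In the baseline, neuron $(g,z)$ has a spike of size 4 at every frame congruent to $z$ modulo $m$.

Slot $(t,g)$ has one pulse for each $\ell\in\{1,2,4,\dots,2^{M-1}\}$. It lies on neuron $(g,t+\ell)$, equals $\ell^{-1/2}\theta^{u-t}$ for $t\le u<t+\ell$, and vanishes elsewhere. Its negative innovation at $t+\ell$ is absorbed by the baseline spike, because $\sum_{i\ge0}2^{-i/2}<4$.

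*Case $M_1>M_2$.* Here $m=\lfloor1/(1-\theta)\rfloor$, since $m=\lfloor p/s\rfloor\ge2$ would give $M_1=1\le M_2$. Label $qmM$ neurons by $[q]\times\mathbb Z_m\times[M]$, take the baseline to be zero, and put $\ell=2m$. The $i$th pulse of slot $(t,g)$ is the response to a single spike of size $\ell^{-1/2}$ at frame $t$ on neuron $(g,t,i)$.

In both cases $x^\xi\in\mathcal K_s$. Each pulse lies on one neuron, and its squared entries sum to at most 1.

*Step 2: Separation.* Let $h=x^\xi-x^{\xi'}$. In each slot where $\xi$ and $\xi'$ differ, choose a pulse selected by exactly one of them. Let $t$ be its onset, $j$ its neuron, and $\ell'=\lceil\ell/2\rceil\le m$.

On neuron $j$, the trajectory $h$ has innovation $\pm\ell^{-1/2}$ at $t$ and no other innovation at distance less than $\ell'$. For $u\in[t-\ell',t-1]$ and $u'\in[t,t+\ell'-1]$, (6) therefore gives
$$|h_{uj}|+|h_{u'j}|\ge\ell^{-1/2}/3 .$$
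So one of these two intervals, call it $I$, satisfies $\sqrt{|I|}\min_{u\in I}|h_{uj}|\ge1/9$.

For each neuron, the chosen left intervals are disjoint, and so are the chosen right intervals. Over all neurons, at most $q(|W|+1)\le s|W|$ chosen intervals lie in any interval $W$. Lemma 1 gives
$$\|x^\xi-x^{\xi'}\|\ge\frac{d_H(\xi,\xi')}{36\sqrt s},\tag{12}$$
where $d_H$ is the Hamming distance.

*Step 3: Information.* Let $\xi$ be uniform, and put $D=K/(720\sqrt s)$. Suppose an estimate lies within $D$ of $x^\xi$ with probability at least $1/2$. On that event, by (12), the nearest member of the family has an index within Hamming distance $K/10$ of $\xi$.

A Hamming ball of that radius has at most $2^{0.47K}M^{K/10}\le(M+1)^{0.6K}$ elements. Fano's inequality then bounds the mutual information:
$$\mathsf I(\xi;\text{data})\ge0.2K\log(M+1)-\log2\ge0.1K\log(M+1).\tag{13}$$

*Proof of (a).* Let $\Sigma$ be the covariance of $x^\xi$. The slots are independent, so $\operatorname{tr}\Sigma\le K$. Give the scheme the input $X=x^\xi+\beta Z$, where $Z\sim\mathcal N(0,\Sigma)$ is independent of $\xi$ and $\mathcal A$.

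We have $\sigma_s(X)\le\beta\|Z\|$. By Markov's inequality, $\|Z\|\le4\sqrt{TK}$ with probability at least $3/4$. Hence, with probability at least $1/2$, the output is within $4(\Gamma+1)\beta\sqrt{TK}$ of $x^\xi$. For $\beta=c/\Gamma$ with $c$ small, this is at most $D$, so (13) applies.

Given $\mathcal A$, the observation has covariance $(1+\beta^2)\mathcal A\Sigma\mathcal A^\top$. Given also $\xi$, it is Gaussian with covariance $\beta^2\mathcal A\Sigma\mathcal A^\top$. Apply the Gaussian maximum-entropy bound on the range of this matrix, which has dimension at most $N$:
$$\mathsf I(\xi;\text{data})\le\frac N2\log(1+\beta^{-2}).$$
Together with (13), this proves (a).

*Proof of (b).* Use the signal $ax^\xi$ with $a=0.4\sigma\sqrt{\log(M+1)}$. The information through a Gaussian channel is at most the total variance of its input divided by $2\sigma^2$. The slots are independent, each pulse lies on one neuron, and the columns have expected squared norm at most 1. Therefore
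$$\mathsf I(\xi;\text{data})\le\frac{a^2K}{2\sigma^2}=0.08K\log(M+1).$$
This is below the bound in (13). So the error exceeds $aD\ge c\sigma T\sqrt{s\Phi}$ with probability greater than $1/2$. The same then holds for at least one fixed $\xi$.

*Proof of (c).* Keep the same slots, take $M=\lfloor p/q\rfloor$, and label $qM$ neurons by $[q]\times[M]$. Use a zero baseline. Let the $i$th pulse of slot $(t,g)$ equal 1 at frame $t$ on neuron $(g,i)$ and vanish elsewhere.

Each frame then has at most $2q\le s$ signed innovations. If two selections differ in $e_t\le q$ slots of frame $t$, their states at that frame differ by at least $\sqrt{e_t}\ge e_t/\sqrt s$. Thus (12) holds. Step 3 and the proofs of (a) and (b) apply unchanged, now with $\log(M+1)\ge c\log(ep/s)$. ∎
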